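\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\idx}{\mathsf{idx}}
\newcommand{\quant}{\mathsf{quant}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof for Quantization with a Single\\ Randomized Hadamard Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rotating a vector at random and rounding its coordinates is a standard way to compress it, and the randomized Hadamard transform is the usual fast substitute for the rotation. Feng, Indyk, Kapralov, Krachun and Prokhorov showed that their quantizer DASHQuant, which uses one such transform and $b$ bits per coordinate, is unbiased and has mean squared error at most $(\pi\sqrt3/2+o(1))\,4^{-b}$ on unit vectors. Their analysis cuts the real line at a threshold depending on $b$ and uses different estimates for the center and the tails.
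We give a short, self-contained proof for the same algorithm that needs no threshold and no tail estimate. We differentiate the variance of the scalar quantizer with respect to its input. The derivative is governed by the error of the trapezoidal rule, and one classical inequality bounds this error on the whole line. The argument also sharpens the $o(1)$ term to $O(2^{-b})$.
\end{abstract}

\section{Introduction}

A vector quantizer stores a vector $x\in\R^d$ in a small number of bits, from which a decoder computes an approximation $\widetilde x$. Several quantizers used in machine learning, such as EDEN~\cite{eden} and TurboQuant~\cite{turbo}, rotate $x$ at random and then round each coordinate separately. A uniformly random rotation makes the coordinates nearly Gaussian, but it takes quadratic time to apply. The randomized Hadamard transform $HD$ takes time $O(d\log d)$. Here $H$ is the Walsh--Hadamard matrix, scaled to be orthogonal with entries $\pm d^{-1/2}$, and $D$ is a diagonal matrix of independent uniform signs. The price of this speed is that a coordinate of $HDx$ can be far from Gaussian.

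Feng, Indyk, Kapralov, Krachun and Prokhorov~\cite{dash} showed that a random shift of the rounding grid, called a \emph{dither}, makes up for this. Their algorithm DASHQuant is unbiased, and with a single transform it reaches the leading error constant known for uniformly random rotations. Most of their proof goes into the variance of the scalar quantizer at a fixed input $t$. They bound it sharply for $|t|\le\sqrt{5\log 2^b}$ and crudely elsewhere, and then show that large inputs are rare enough for the crude bound to be harmless.

In this paper we show that the sharp bound holds for \emph{every} $t$, and that it is easier to prove in this form. The theorem then follows by taking one expectation.

\subsection{Our results}

The setting is that of~\cite{dash}. The dimension $d$ is a power of two, which can be arranged by padding. The input lies on the unit sphere $\calS^{d-1}$, the encoding has $bd$ bits, and the encoder and decoder share their randomness. Algorithm~\ref{alg:dash} below is the unbiased quantizer~\cite[Algorithm~5]{dash}, changed only in notation.

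\begin{theorem}\label{thm:main}
Let $\widetilde x$ be the reconstruction of $x\in\calS^{d-1}$ by Algorithm~\ref{alg:dash} with bit-width $b\ge1$. Then $\E_{D,U}[\widetilde x]=x$. Moreover, for $b\ge2$,
\[
  \E_{D,U}\|x-\widetilde x\|_2^2\le\frac{\pi\sqrt3/2+O(2^{-b})}{4^b},
\]
where the implied constant does not depend on $b$, $d$ or $x$.
\end{theorem}

This is the main theorem of Feng et al.~\cite[Theorem~1.1]{dash}, with their $o(1)$ as $b\to\infty$ replaced by $O(2^{-b})$. The proof is in Section~\ref{sec:proof}. It uses one-variable calculus and takes no lemma from earlier work on trust.

\subsection{Related work}

The closest work is~\cite{dash}, and the algorithm is entirely due to its authors. We also keep, and reprove, three short steps of their analysis: unbiasedness by differentiating a moving average, the reduction to one coordinate, and the standard bound $\E e^{z^2/3}\le\sqrt3$ for a normalized Rademacher sum $z$. What is new here is the treatment of the variance. For this,~\cite{dash} estimates Gaussian probabilities near the threshold (Corollary~A.5), linearizes the quantile function uniformly on a growing interval (Lemma~A.3), and compares the reconstruction map with the quantile function on that interval (Lemma~A.8). It then proves a separate global bound on the map and integrates it against a subgaussian tail bound (Lemma~A.9). We replace all of these by a formula for the derivative of the variance, one inequality for the trapezoidal rule, and a Taylor expansion at the origin.

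Lin, Mirrokni and Woodruff~\cite{lmw} use the same scalar quantizer with pairwise independent dithers. They obtain a better inner product guarantee and recover the mean squared error bound. Their proof imports the central and global estimates of~\cite{dash} and splits at the same threshold. Our scalar bound removes that split as well (Remark~\ref{rem:inner}).

Our tools are classical. Quantizing uniformly after a change of variable $F$, and the approximation $\delta^2/(12F'(t)^2)$ for the resulting squared error at step size $\delta$, go back to Bennett~\cite{bennett}. The constant $\pi\sqrt3/2$ is the Gaussian case of the formula of Panter and Dite~\cite{pd}. For dithering see Schuchman~\cite{schuchman}, and for dithering after a change of variable see Akyol and Rose~\cite{ar}. Claim~\ref{clm:trap} is the usual sign rule for the remainder in the Euler--Maclaurin formula, combined with a known recursion for the derivatives of the Gaussian quantile function (see, e.g.,~\cite{dominici}).

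\section{Construction of DASHQuant}\label{sec:construction}

Let $B=2^b$ and $\delta=1/(B-1)$, and let $F$ be the distribution function of $\N(0,3)$. We measure quantile levels from the median, so we set
\[
  Q(r):=F^{-1}\bigl(\tfrac12+r\bigr),\qquad r\in J:=\bigl(-\tfrac12,\tfrac12\bigr).
\]
The function $Q$ is smooth and odd. Since $F'(t)=e^{-t^2/6}/\sqrt{6\pi}$, it satisfies
\begin{equation}\label{eq:Qprime}
  Q'=\sqrt{6\pi}\,e^{Q^2/6}.
\end{equation}
The \emph{reconstruction map} $g$ equals $Q$ on the middle cell $(-\delta/2,\delta/2]$.\footnote{If $b=1$, then $Q(\delta/2)$ is undefined and we give $g(\delta/2)$ any finite value. This affects only an event of probability zero.} It is extended to the interval $(-\frac{1+\delta}2,\frac{1+\delta}2)$, one cell at a time in both directions, by the recurrence
\begin{equation}\label{eq:rec}
  g(r+\delta/2)-g(r-\delta/2)=\delta\,Q'(r),\qquad r\in J.
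\end{equation}
Unrolling~\eqref{eq:rec} gives the sums that define the map $G$ in~\cite[Lemma~A.8]{dash}, so $g(s)=G(\frac12+s)$. On each cell, $g$ is a translate of $Q$ plus finitely many translates of $\pm\delta Q'$, and the latter stay bounded away from the ends of the domain of $g$. As $\int_JQ^2=3$, the map $g$ is locally square integrable.

\begin{algorithm}[ht]
\small
\caption{Unbiased DASHQuant~\cite{dash}}\label{alg:dash}
\begin{algorithmic}[1]
\State \textbf{shared randomness:} independent uniform signs $\eps_1,\dots,\eps_d$ and an independent $U\sim\mathrm{Unif}[0,1)$
\State $D\gets\mathrm{diag}(\eps_1,\dots,\eps_d)$
\State $q_j\gets g\bigl((j+U-\frac12)\delta-\frac12\bigr)$ for $j=0,\dots,B-1$
\Procedure{VectorQuant}{$x$}
  \State $z\gets\sqrt d\,HDx$
  \State \Return $\idx_i:=\lfloor F(z_i)/\delta-U\rfloor+1\in\{0,\dots,B-1\}$ for $i=1,\dots,d$
\EndProcedure
\Procedure{VectorDeQuant}{$\idx$}
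  \State $\widetilde z\gets(q_{\idx_1},\dots,q_{\idx_d})$
  \State \Return $\widetilde x:=DH^\top\widetilde z/\sqrt d$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Write $\quant(t)$ for the value to which a coordinate $t$ is decoded, so that $\widetilde z_i=\quant(z_i)$. Substituting the index into the formula for $q_j$ gives, for $t=Q(r)$,
\begin{equation}\label{eq:dither}
  \quant(t)=g(r+\delta V),\qquad V:=\tfrac12-\{F(t)/\delta-U\},
\end{equation}
where $\{\cdot\}$ is the fractional part. For each fixed $t$, the variable $V$ is uniform on $(-\frac12,\frac12]$.

\section{Proof sketch of Theorem~\ref{thm:main}}

Since $HD$ is orthogonal, the total error is the average of the errors in the coordinates $z_i$. Each coordinate satisfies $\E e^{z_i^2/3}\le\sqrt3$. So it is enough to prove the following statement about a fixed real number.

\begin{lemma}\label{lem:scalar}
For all $b\ge1$ and $t\in\R$ we have $\E_U[\quant(t)]=t$. There is an absolute constant $C$ such that, for all $b\ge2$ and all $t\in\R$,
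\[
  \E_U\bigl(\quant(t)-t\bigr)^2\le\Bigl(\frac\pi2+C\delta\Bigr)\delta^2e^{t^2/3}.
\]
\end{lemma}

By~\eqref{eq:dither}, the moments of $\quant(Q(r))$ are averages over a window of length $\delta$ around $r$. Their derivatives in $r$ involve only the two ends of the window, where the values of $g$ are tied by~\eqref{eq:rec}. This shows that the variance has derivative $Q'\cdot(S-2Q)$, where $S$ is the sum of the two end values.

When $r$ advances by $\delta$, the function $Q$ grows by an integral of $Q'$, and $S/2$ grows by the trapezoidal approximation to that integral. The trapezoidal rule overshoots by at most the increment of $\frac{\delta^2}{12}Q''$, because $Q^{(5)}\ge0$. Hence, up to a small contribution from the middle cell, the variance grows no faster than $\frac{\delta^2}{12}(Q')^2$ as $r$ moves away from $0$. By~\eqref{eq:Qprime}, this function equals $\frac\pi2\delta^2e^{t^2/3}$.

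\section{Full proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Scalar estimate}

We begin with the inequality for the trapezoidal rule. All implied constants below are absolute.

\begin{claim}\label{clm:trap}
If $a$ and $a+\delta$ lie in $J$, then
\[
  \delta\bigl(Q'(a)+Q'(a+\delta)\bigr)\le\Bigl[\,2Q+\frac{\delta^2}{6}Q''\,\Bigr]_a^{a+\delta}.
\]
\end{claim}

\begin{proof}
By~\eqref{eq:Qprime}, $Q''=\frac13Q\,(Q')^2$. By induction, $Q^{(n)}=P_n(Q)\,(Q')^n$, where $P_1=1$ and $P_{n+1}(t)=P_n'(t)+\frac n3tP_n(t)$. This gives $P_5(t)=(21+46t^2+8t^4)/27$, so $Q^{(5)}\ge0$. Four integrations by parts now yield
\[
  0\le\frac1{12}\int_a^{a+\delta}(s-a)^2(a+\delta-s)^2\,Q^{(5)}(s)\dd s
  =\Bigl[\,2Q+\frac{\delta^2}{6}Q''\,\Bigr]_a^{a+\delta}-\delta\bigl(Q'(a)+Q'(a+\delta)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Write $t=Q(r)$ with $r\in J$. By~\eqref{eq:dither}, the first two moments of $\quant(t)$ are
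\[
  m_k(r):=\frac1\delta\int_{r-\delta/2}^{r+\delta/2}g(s)^k\dd s,\qquad k=1,2.
\]
Both are locally absolutely continuous on $J$. Put $S(r):=g(r+\delta/2)+g(r-\delta/2)$. Differentiating, factoring a difference of squares and using~\eqref{eq:rec}, we get
\[
  m_1'=Q'\qquad\text{and}\qquad m_2'=Q'S\qquad\text{almost everywhere.}
\]
Since $g=Q$ on the middle cell and $Q$ is odd, $m_1(0)=0=Q(0)$. Hence $m_1=Q$, which says that $\E_U[\quant(t)]=t$.

Now let $b\ge2$, so that $\delta\le1/3$. Define
\[
  \Delta:=m_2-Q^2-\frac{\delta^2}{12}(Q')^2,\qquad R:=S-2Q-\frac{\delta^2}{6}Q''.
\]
Then $\Delta'=Q'R$ almost everywhere, and by~\eqref{eq:Qprime},
\begin{equation}\label{eq:variance}
  \E_U\bigl(\quant(t)-t\bigr)^2=\frac\pi2\,\delta^2e^{t^2/3}+\Delta(r).
\end{equation}

We first evaluate $\Delta$ and $R$ at the middle cell. Let $c=Q'(0)$. As $Q$ is smooth and odd on the fixed interval $[-\frac16,\frac16]$, Taylor's theorem gives
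\[
  Q(s)=cs+O(\delta^3),\qquad Q'(s)=c+O(\delta^2),\qquad Q''(s)=O(\delta)\qquad\text{for }|s|\le\delta/2.
\]
Applying~\eqref{eq:rec} at most once, we get $g(s)=cs+O(\delta^3)$ for $|s|\le\delta$. Therefore $m_2(0)=c^2\delta^2/12+O(\delta^4)$, and $S(s)=2cs+O(\delta^3)$ for $|s|\le\delta/2$. So there is an absolute constant $K$ with
\begin{equation}\label{eq:start}
  \Delta(0)\le K\delta^3\qquad\text{and}\qquad|R(s)|\le K\delta^3\quad\text{for }|s|\le\delta/2.
\end{equation}

Next we move outward. If $a,a+\delta\in J$, then~\eqref{eq:rec} gives $S(a+\delta)-S(a)=\delta\bigl(Q'(a)+Q'(a+\delta)\bigr)$. Thus Claim~\ref{clm:trap} says exactly that
\[
  R(a+\delta)\le R(a).
\]
Starting from~\eqref{eq:start} and taking steps of length $\delta$ in either direction, we obtain $R\le K\delta^3$ on $[0,\frac12)$ and $R\ge-K\delta^3$ on $(-\frac12,0]$. Since $Q'>0$, for either sign of $r$ we have
\[
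  \Delta(r)=\Delta(0)+\int_0^rQ'(s)R(s)\dd s\le K\delta^3\bigl(1+|Q(r)|\bigr)=K\delta^3(1+|t|).
\]
Finally, $1+|t|\le2(1+t^2/3)\le2e^{t^2/3}$. So~\eqref{eq:variance} proves the lemma with $C=2K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The vector $z=\sqrt d\,HDx$ is independent of $U$, and $\widetilde x-x=DH^\top(\widetilde z-z)/\sqrt d$. For each fixed $D$, Lemma~\ref{lem:scalar} gives $\E_U[\widetilde z]=z$. Hence $\E_{D,U}[\widetilde x]=x$.

Each coordinate has the form $z_i=\sum_j\pm x_j\eps_j$, with signs fixed by $H$. Let $\xi\sim\N(0,1)$ be independent of $D$. From $\E_\xi e^{\lambda\xi}=e^{\lambda^2/2}$, the inequality $\cosh u\le e^{u^2/2}$ and $\|x\|_2=1$, we get
\[
  \E_De^{z_i^2/3}=\E_\xi\E_De^{\sqrt{2/3}\,\xi z_i}
  =\E_\xi\prod_{j=1}^d\cosh\bigl(\sqrt{2/3}\,\xi x_j\bigr)\le\E_\xi e^{\xi^2/3}=\sqrt3.
\]
For $b\ge2$, orthogonality of $DH^\top$ and Lemma~\ref{lem:scalar} now give
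\[
  \E_{D,U}\|x-\widetilde x\|_2^2=\frac1d\sum_{i=1}^d\E_D\E_U\bigl(\quant(z_i)-z_i\bigr)^2
  \le\sqrt3\Bigl(\frac\pi2+C\delta\Bigr)\delta^2.
\]
Since $\delta=1/(2^b-1)$, the right-hand side equals $\bigl(\pi\sqrt3/2+O(2^{-b})\bigr)4^{-b}$.
\end{proof}

\begin{remark}[Inner products]\label{rem:inner}
Let $\widehat x$ be the reconstruction when the coordinates use pairwise independent dithers, as in~\cite{lmw}. Fix $y\ne0$, and put $w=\sqrt d\,HDy/\|y\|_2$ and $\psi(t)=\E_U(\quant(t)-t)^2$. Lin, Mirrokni and Woodruff~\cite[Eq.~(3.7) and Lemma~4.2]{lmw} prove that
\[
  \E\langle y,\widehat x-x\rangle^2=\frac{\|y\|_2^2}{d^2}\sum_{i=1}^d\E_D\bigl[w_i^2\psi(z_i)\bigr]
  \qquad\text{and}\qquad\E_D\bigl[w_i^2e^{z_i^2/3}\bigr]\le3\sqrt3.
\]
For $b\ge2$, Lemma~\ref{lem:scalar} therefore bounds the inner product error by $\bigl(3\pi\sqrt3/2+O(2^{-b})\bigr)\|y\|_2^2/(d\,4^b)$. This is their main bound, now with a rate and without their weighted tail estimates.
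\end{remark}

\section*{Limitations}

We do not compute the constant in the $O(2^{-b})$ term, so Theorem~\ref{thm:main} gives no numerical guarantee at small bit-widths. We treat the unbiased quantizer, which is the subject of the main theorem of~\cite{dash}. We do not reanalyze the biased variant in that paper or the two-stage inner product quantizer built on it.

\begin{thebibliography}{ZDHM26}

\bibitem[AR12]{ar}
Emrah Akyol and Kenneth Rose.
On constrained randomized quantization.
arXiv:1206.2974, 2012.

\bibitem[Ben48]{bennett}
W.~R. Bennett.
Spectra of quantized signals.
\emph{Bell System Technical Journal}, 27(3):446--472, 1948.

\bibitem[Dom03]{dominici}
Diego Dominici.
The inverse of the cumulative standard normal probability function.
\emph{Integral Transforms and Special Functions}, 14(4):281--292, 2003.

\bibitem[FIK$^+$26]{dash}
Ying Feng, Piotr Indyk, Michael Kapralov, Dmitry Krachun, and Boris Prokhorov.
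DASHQuant: Provable quantization with a single randomized Hadamard transform.
arXiv:2605.13810, 2026.

\bibitem[LMW26]{lmw}
Honghao Lin, Vahab Mirrokni, and David~P. Woodruff.
Pairwise-independent dithering for single-stage Hadamard quantization.
arXiv:2608.02564, 2026.

\bibitem[PD51]{pd}
P.~F. Panter and W.~Dite.
Quantization distortion in pulse-count modulation with nonuniform spacing of levels.
\emph{Proceedings of the IRE}, 39(1):44--48, 1951.

\bibitem[Sch64]{schuchman}
Leonard Schuchman.
Dither signals and their effect on quantization noise.
\emph{IEEE Transactions on Communication Technology}, 12(4):162--165, 1964.

\bibitem[VBP$^+$22]{eden}
Shay Vargaftik, Ran Ben-Basat, Amit Portnoy, Gal Mendelson, Yaniv Ben-Itzhak, and Michael Mitzenmacher.
EDEN: Communication-efficient and robust distributed mean estimation for federated learning.
In \emph{International Conference on Machine Learning}, 2022.

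\bibitem[ZDHM26]{turbo}
Amir Zandieh, Majid Daliri, Majid Hadian, and Vahab Mirrokni.
TurboQuant: Online vector quantization with near-optimal distortion rate.
In \emph{International Conference on Learning Representations}, 2026.

\end{thebibliography}

\end{document}
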